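\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\Ex{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{$\alpha$-Fair Pricing with Shallow Tariffs: A Cost in Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-fair individual solvent premium ($\alpha$-FISP) of Zhang, Liu and Shi caps the ratio between premiums in every risk class. Their risk bound presumes that the pricing model can express a capped premium. We show that this can require a model of size $\exp(\Omega(\sqrt p))$ for $p$ rating variables, even when the actuarial log-ratio is additive. We fix $\alpha\in(0,1)$, take $p$ large, and study explicit two-group markets. The log-ratio of premiums is modeled by $N\ge p^{10}$ fixed features, tree leaves, or units in one hidden layer. The best $\alpha$-fair tariff then retains a share of order $\min\{1,\log N/\sqrt p\}$ of what $\alpha$-FISP gains over solidarity pricing. If the cap may fail with probability $\delta\le N^{-6}$, and the log-ratio is at most $2N$ in absolute value, the share is of order
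\[
\min\Big\{1,\ \frac{\log N}{\sqrt L\,\log(ep/L)}\Big\},\qquad L=\min\{p,\log(1/\delta)\}.
\]
We also treat bounded tariffs that model the premium directly, on markets with bounded additive actuarial premiums. For $p^{10}\le N\le e^{c\sqrt p}$, their worst-case excess risk over $\alpha$-FISP is of order $1/\log^2N$. All bounds are matched by constructions.
\end{abstract}

\section{Introduction}

An insurer may charge each policyholder their expected loss, or it may pool policyholders who differ only in a sensitive attribute. \citet{zls} connect these two practices by requiring that the lowest premium in a risk class be at least $\alpha$ times the highest. Their $\alpha$-FISP is the most accurate premium that obeys this cap and covers the expected loss of each class. Their main statistical result, Theorem 4.5, bounds the excess risk of a fitted premium by an estimation error of order $n^{-1/2}$ plus a bias that depends only on $\alpha$ and the range of the expected losses. They conclude that fairness leaves the difficulty of learning essentially unchanged.

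In practice, however, a premium is produced by a model of limited size, often the exponential of an additive score \citep{denuit}. The cap must then hold for every combination of rating variables, including rare ones. A model that describes the losses perfectly may have to flatten its prices for everyone in order to comply on those rare combinations. This loss does not shrink with the sample size, and it does not appear in the bound.

We ask how much a model must grow to avoid it. We consider linear models with arbitrary fixed features, tree ensembles, and networks with one hidden layer. On the markets that we construct, the three families have the same answer: a bounded model of size $N$ is about as useful as a bounded polynomial of degree $\log N$ in a single risk score. For multiplicative tariffs of size $\exp(o(\sqrt p))$, exact compliance with any fixed $\alpha\in(0,1)$ leaves asymptotically no advantage over solidarity pricing. Yet the premium ratio of $\alpha$-FISP in the same market is obtained by clipping an additive score.

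\section{Related Work}

\subsection{Size Lower Bounds in Machine Learning}

The closest mathematical work is the inequality of \citet{pisier} and the example of \citet{bourgain} showing that it is sharp. As \citet{iyer} explain, these imply that a function from the cube to $[-1,1]$ with $N$ monomials has first-level Fourier mass $O(\log N)$, and that this order is attained. For fixed features and $\delta=0$, our bound on the first moment of the model is in substance Pisier's inequality. The use of Bernstein's inequality for this purpose is due to \citet{bm}. Our constructions combine Bourgain's random sparsification \citep[see also][]{bs} with the Chebyshev example noted by \citet{iyer}. Our first market is a version of the coin problem \citep{bv}.

Depth separations show that some functions have no small approximation with one hidden layer \citep{es,daniely,srv}. Recent versions allow unrestricted weights or natural input laws \citep{safran,bgo,product}. Fixed features are likewise inefficient at approximating a single ReLU \citep{ys,kms}. Our second theorem is of this kind, and it takes its input law from a dual polynomial, as in \citet{sherstov}. Our first theorem is of a different kind: a model of size $2p$ performs well, and only the pointwise cap excludes it.

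\subsection{Fairness in Insurance Pricing}

The cap of \citet{zls} is a multiplicative form of individual fairness \citep{dwork}. Other actuarial work removes proxy discrimination \citep{lindholm} or quantifies conflicts between risk adequacy and anti-discrimination criteria \citep{hww}. Outside insurance, \citet{than} identifies limited capacity as a source of disparity. We know of no earlier bound on the size of a model that must obey a premium-ratio cap.

\subsection{Our Contribution}

First, Theorem~\ref{thm:main} gives the trade-off between size, accuracy and violation probability for multiplicative tariffs on our markets, up to constants, for $N\ge p^{10}$ and $\delta\le N^{-6}$. It goes beyond the Pisier--Bourgain bound in three respects. It allows the cap to fail and finds the sharp dependence on $\delta$. It covers trees and networks whose structure is fitted to the market, with no bound on individual weights. It also controls the squared pricing error, which is nonlinear in the model. Second, Theorem~\ref{thm:direct} shows that a logarithmically slow approximation error persists for bounded, well-specified tariffs with the identity link. Third, these results show that Theorem 4.5 of \citet{zls} needs an approximation term for a general hypothesis class, and they determine the order of that term on our markets.

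\section{Problem Formulation}

\subsection{Preliminaries}

Let $X\in\cX$ be the rating variables, $D$ the sensitive attribute and $Y\ge0$ the loss. A tariff $f(x,d)\ge0$ has risk $\cR(f)=\Ex(f(X,D)-Y)^2$. In all our markets $D$ is uniform on $\{\pm1\}$ and independent of $X$, and the actuarial premium is
\[
\mu_d(x)=\Ex[Y\mid X=x,D=d]=1+d\,u(x),\qquad |u|\le1 .
\]
The solidarity premium $\Ex[Y\mid X]$ is therefore the constant $1$. Fix $\alpha\in(0,1)$ and set
\[
\lambda=\tfrac12\log\tfrac1\alpha,\qquad \rho=\tanh\lambda=\tfrac{1-\alpha}{1+\alpha},\qquad \tau=\tfrac{\rho^2}{16\lambda^2}\le\tfrac1{16}.
\]
Positive constants $c,C,p_0$ depend only on $\alpha$ unless stated otherwise, and may change between occurrences. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

\begin{definition}[$\alpha$-FISP; \citealp{zls}]
A tariff is $\alpha$-fair if $f(x,d)\ge\alpha f(x,-d)$ for all $x,d$. It is solvent if $\frac12(f(x,1)+f(x,-1))\ge1$ for all $x$. The $\alpha$-FISP $f_\alpha^*$ minimizes $\cR$ over all measurable tariffs with both properties.
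\end{definition}

Write $f(x,d)=a(x)+d\,s(x)$. Fairness means $|s|\le\rho a$, and solvency means $a\ge1$. The \emph{gain} of $f$ over solidarity pricing is
\begin{equation}\label{eq:gain}
\Gamma(f):=\cR(1)-\cR(f)=\Ex\big[u^2-(a-1)^2-(s-u)^2\big]\le1 .
\end{equation}
The Euclidean projection of $(1,u)$ onto the cone $\{|s|\le\rho a\}$ is
\begin{equation}\label{eq:proj}
(a^*,s^*)=(1,u)+\frac{(|u|-\rho)_+}{1+\rho^2}\,(\rho,-\operatorname{sign}u).
\end{equation}
Since $a^*\ge1$, this projection is $f^*_\alpha$.

\subsection{Shallow Tariffs}

\begin{definition}[Class of Size $N$]
A class $\cG$ of size $N$ is one of the following.
\begin{itemize}
\item[(L)] Any linear space of functions on $\cX=\{\pm1\}^p$ of dimension at most $N$.
\item[(T)] All sums of decision trees on $\cX=\{\pm1\}^p$ that split on coordinates and have at most $N$ leaves in total, with arbitrary real leaf values.
\item[(S)] All functions $\sum_{i=1}^N\phi_i(\langle v_i,x\rangle)$ on $\cX=\bbR^p$, with arbitrary $v_i\in\bbR^p$ and arbitrary continuous $\phi_i$.
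\end{itemize}
\end{definition}

Family (L) covers generalized linear models with any features chosen in advance. Family (T) covers boosted trees of any depth. Family (S) covers networks with one hidden layer and any continuous activation.

\begin{definition}[Multiplicative Tariff]\label{def:mult}
Let $\cG$ have size $N$. A multiplicative tariff over $\cG$ is $f(x,d)=b(x)e^{d\,g(x)}$, where $g\in\cG$ and the base premium $b>0$ is any measurable function. It is $\delta$-admissible if $\bbP(|g(X)|>\lambda)\le\delta$ and $\sup_x|g(x)|\le N$.
\end{definition}

The cap holds at $x$ exactly when $|g(x)|\le\lambda$. For $N\ge\lambda$, every $\alpha$-fair multiplicative tariff is thus $0$-admissible. The condition $|g|\le N$ only excludes violations with a premium ratio above $e^{2N}$. Since $b$ is free, the definition includes the logit tariffs $1+d\tanh g(x)$, which meet the solvency constraint with equality.

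\subsection{Two Families of Markets}

For $w\in\{\pm1\}^p$ and real $|z|\le1/3$, we define a law $Q_{w,z}$ on $\cX$ and a score $T=T_w$.
\begin{itemize}
\item For (L) and (T), the coordinates are independent with $\Ex X_j=zw_j$, and $T(x)=\frac1p\sum_jw_jx_j$.
\item For (S), $Q_{w,z}=\mathcal N(0,\sigma(z)I_p)$ with variance $\sigma(z)=2\log\frac2{1+z}$, and $T(x)=\frac1p\sum_j(2\cos x_j-1)$. Here $w$ plays no role.
\end{itemize}
In both cases $T$ is an average of $p$ independent terms in $[-3,1]$, and under $Q_{w,z}$,
\begin{equation}\label{eq:T}
\Ex T=z,\qquad \operatorname{Var}T\le4/p .
\end{equation}

\begin{definition}[Latent-Type Market]
Let $\beta\in[\rho,1]$ and $\zeta=\tau/\sqrt p$. In the market $\mathsf M(w,\beta)$, an unobserved type $\theta$ is uniform on $\{\pm1\}$, the law of $X$ given $\theta$ is $Q_{w,\theta\zeta}$, the attribute $D$ is independent of $(\theta,X)$, and $Y=1+\beta\theta D$.
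\end{definition}

In this market $u=\beta t$, where $t(x)=\Ex[\theta\mid X=x]$.

\begin{definition}[Additive Market]
Let $0<\kappa\le\min\{\rho,1-\rho\}/6$, and let $\nu$ be a probability measure on $[-1/6,1/6]$. In the market $\mathsf A(w,\nu)$, the law of $X$ is $\int Q_{w,z}\,d\nu(z)$, and $Y=1+D(\rho+\kappa T(X))$.
\end{definition}

\section{Properties of Shallow Fair Tariffs}

We first determine how much a multiplicative tariff can gain. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Size, Gain and Violations]\label{thm:main}
Let $p\ge p_0$, $\beta\in[\rho,1]$, $N\ge p^{10}$ and $0\le\delta\le N^{-6}$. Put
\[
L=\min\{p,\log(1/\delta)\},\qquad
\Psi=\min\Big\{1,\ \frac{\log N}{\sqrt L\,\log(ep/L)}\Big\},
\]
with $L=p$ when $\delta=0$.

(i) For every class $\cG$ of size $N$ there is a $w$ such that, in $\mathsf M(w,\beta)$, every $\delta$-admissible multiplicative tariff over $\cG$ has $\Gamma(f)\le C\Psi$. Solvency is not required.

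(ii) Let $\cG$ be the class (T), the class (S), or a suitable class (L), of size $N$. For every $w$, some solvent $\delta$-admissible multiplicative tariff over $\cG$ has $\Gamma(f)\ge c\Psi$ in $\mathsf M(w,\beta)$. When $\delta=0$, this tariff is $\alpha$-fair.

(iii) For every $w$, we have $c\le\Gamma(f_\alpha^*)\le1$ in $\mathsf M(w,\beta)$.
\end{theorem}

By (iii), $\Psi$ is also the order of the retained share $\Gamma(f)/\Gamma(f^*_\alpha)$. Taking $\delta=0$, and regarding a class of size below $p^{10}$ as part of one of size $p^{10}$, gives the following.

\begin{corollary}[Exact Compliance]
Fix $\epsilon>0$ and $\beta\in[\rho,1]$, and let $p\ge p_0(\alpha,\epsilon)$. Suppose that in every $\mathsf M(w,\beta)$, some $\alpha$-fair multiplicative tariff over a given class of size $N$ retains a share $\epsilon$. Then $N\ge\exp(c\epsilon\sqrt p)$. Conversely, in each family, size $\lceil e^{\sqrt p}\rceil$ suffices for a share $c$.
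\end{corollary}

\begin{remark}
For $\beta=1$ the loss model is as simple as possible. Let $q_z$ be the density of $Q_{w,z}$. The actuarial premium is the logit tariff with $g_\mu=\frac12\log(q_\zeta/q_{-\zeta})$. This is a sum of $p$ functions of one variable, so size $2p$ suffices in each family. By \eqref{eq:proj}, $f^*_\alpha$ is multiplicative, with $g$ equal to $g_\mu$ clipped to $[-\lambda,\lambda]$. Both ends of the fairness continuum therefore have size at most $2p$, while a constant share at an interior point needs size $\exp(\Omega(\sqrt p))$.
\end{remark}

\begin{remark}
Rare violations help slowly. Let $N=p^K$ for a fixed integer $K\ge10$, and let $e^{-\sqrt p}\le\delta\le N^{-6}$. For large $p$ the share is of order $K/\sqrt{\log(1/\delta)}$. It tends to zero even when $\delta$ is only polynomially small.
\end{remark}

\begin{remark}\label{rem:source}
The bias term in Theorem 4.5 of \citet{zls} is $\mu_{\max}^2(R_\mu-1/\alpha)_+^2$, where $R_\mu=\mu_{\max}/\mu_{\min}$. For $\beta=\rho$ we have $R_\mu\le1/\alpha$, so this term is zero and $f_\alpha^*=\mu$. Nevertheless, for every class of size at most $e^{c\sqrt p}$ and some $w$, all $\alpha$-fair multiplicative tariffs exceed the risk of $\mu$ by a constant. Their proof compares the fitted tariff with a clipped and shifted actuarial premium, and so implicitly assumes that the hypothesis class contains it. Appendix~\ref{app:example} gives a direct example showing that an assumption of this kind is needed.
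\end{remark}

The latent-type market is well specified only when its actuarial premium ratios are large on rare classes. We next consider bounded heterogeneity and the identity link. Fix an output bound $B_f\ge3$, of the kind assumed by \citet{zls}. A \emph{direct tariff} over $\cG$ has $f(\cdot,1),f(\cdot,-1)\in\cG$ and $0\le f\le B_f$.

\begin{theorem}[Direct Tariffs]\label{thm:direct}
Let the constants depend on $\alpha$, $\kappa$ and $B_f$. Suppose that $p\ge p_0$ and $p^{10}\le N\le e^{c\sqrt p}$.

(i) For every class $\cG$ of size $N$ there is a market $\mathsf A(w,\nu)$ in which every $\alpha$-fair direct tariff over $\cG$ satisfies $\cR(f)-\cR(f^*_\alpha)\ge c/\log^2N$.

(ii) Let $\cG$ be the class (T), the class (S), or a suitable class (L), of size $N$. In every market $\mathsf A(w,\nu)$, some solvent $\alpha$-fair direct tariff over $\cG$ satisfies $\cR(f)-\cR(f^*_\alpha)\le C/\log^2N$.
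\end{theorem}

\begin{remark}
In these markets the losses are noiseless, and $\mu$ is itself a direct tariff of size $2p$. Moreover $R_\mu\le(1+\rho+\kappa)/(1-\rho-\kappa)$, which approaches $1/\alpha$ as $\kappa\to0$. One might hope to sharpen Theorem 4.5 of \citet{zls} for well-specified classes, by replacing its bias term with the true cost $\cR(f^*_\alpha)-\cR(\mu)$. Theorem~\ref{thm:direct} rules this out. A term of order $1/\log^2N$ must be added, whatever the sample size.
\end{remark}

\section{Conclusion}

On the markets studied here, imposing $\alpha$-fairness inside a shallow model is far more expensive than fitting the model freely and then applying the projection \eqref{eq:proj}. The matching constructions concern these markets, and we do not claim that they are the hardest ones. The constants are not optimized, and the network constructions use cosine units. Two cases remain open. One is violation probabilities above $N^{-6}$. The other is networks with two hidden layers, as in the experiments of \citet{zls}. Such networks can clip an additive score, so a lower bound for them would need other markets.

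\appendix

\section{Deferred Examples}\label{app:example}

\subsection{Remark~\ref{rem:source} Example}

For all real $y$ we have $|\tanh y-y|\le y^2$ and $|\tanh y|\le|y|$. In $\mathsf M(w,\beta)$, equation \eqref{eq:gain} therefore gives
\begin{equation}\label{eq:logit}
\Gamma(1+d\tanh g)=\Ex[2u\tanh g-\tanh^2g]\ge2\beta\,\Ex[\theta g]-3\,\Ex g^2 .
\end{equation}
Take $\mathsf M(w,\rho)$ on the cube and $\cF=\{1+d\tanh(\gamma T):0\le\gamma\le\sqrt p\}$. This is a bounded class of solvent tariffs, Lipschitz in one parameter, so it meets the covering assumption of \citet{zls}. The right side of their Theorem 4.5 tends to zero with the sample size.

By \eqref{eq:T}, $\Ex[\theta T]=\zeta$ and $\Ex T^2\le5/p$. Hence $\gamma=\rho\tau\sqrt p/15$ has gain at least $\rho^2\tau^2/15$. An $\alpha$-fair member has $\gamma\le\lambda$, so its gain is at most $2\lambda\,\Ex|T|\le2\lambda\sqrt{5/p}$. For large $p$, every $\alpha$-fair member thus has constant excess risk over the unconstrained minimizer, whether that minimizer is taken over $\cF$ or over all functions.

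\section{Deferred Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}

We use two theorems of Bernstein \citep[see][]{dl}.
\begin{itemize}
\item[(B1)] If $P$ has degree at most $k$ and $|P|\le1$ on $[-r,r]$, then $|P'(z)|\le k/\sqrt{r^2-z^2}$ for $z\in(-r,r)$.
\item[(B2)] For $k\ge1$, the uniform distance on $[-1,1]$ from $|z|$ to the polynomials of degree at most $k$ is at least an absolute constant times $1/k$.
\end{itemize}
The absolute values of the coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$, by its three-term recurrence. For odd $k$, let $S_k$ be the polynomial that equals $\sin(k\arcsin y)$ on $[-1,1]$. It is the $k$th Chebyshev polynomial up to sign. The bounds $|\sin x-x|\le x^2/2$, $|\arcsin y|\le\pi|y|/2$ and $|\arcsin y-y|\le y^2$ give
\begin{equation}\label{eq:cheb}
|S_k(y)|\le\min\{1,2k|y|\},\qquad|S_k(y)-ky|\le3k^2y^2\qquad(|y|\le1).
\end{equation}

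The first lemma removes the need for a bound on network weights. It adapts the averaging idea used for periodic decompositions \citep{lr}.

\begin{lemma}\label{lem:ridge}
Let $g$ belong to the class (S) of size $N$, with $|g|\le1$ on $\bbR^p$. Then, almost everywhere, $g=c_0+\sum_{i\le m}\psi_i(\langle v_i,x\rangle)$, where $m\le N$, the $v_i$ are unit vectors, the $\psi_i$ are measurable, $|\psi_i|\le1$ and $|c_0|\le N+1$.
\end{lemma}

\begin{proof}
Merge terms so that $v_1,\dots,v_m$ are pairwise nonparallel unit vectors. A difference in a direction $y_i\in v_i^\perp$ annihilates the $i$th term. Hence
\[
\sum_{I\subseteq[m]}(-1)^{|I|}g\Big(x+\sum_{i\in I}y_i\Big)=0 .
\]
Let $Z_i$ be independent standard Gaussian vectors on $v_i^\perp$, and put $g_I^R(x)=\Ex g(x+R\sum_{i\in I}Z_i)$. Then $|g_I^R|\le1$ and $g=\sum_{I\ne\emptyset}(-1)^{|I|+1}g_I^R$.

If $|I|\ge2$, then $\sum_{i\in I}Z_i$ is nondegenerate on $\bbR^p$, so $g^R_I$ has Lipschitz constant $O(1/R)$. Along a sequence $R\to\infty$, all these terms converge locally uniformly to constants. Along a further subsequence, each $g^R_{\{i\}}$ has a weak-$*$ limit in $L^\infty$ of norm at most $1$. For $y\in v_i^\perp$ we have $|g^R_{\{i\}}(x+y)-g^R_{\{i\}}(x)|\le\|y\|/R$. The limit is therefore invariant under translations in $v_i^\perp$, and it equals some $\psi_i(\langle v_i,x\rangle)$ almost everywhere. The bound on $c_0$ follows from the resulting identity.
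\end{proof}

Below, $\Ex_w$ denotes the uniform average over $w\in\{\pm1\}^p$.

\begin{lemma}\label{lem:analytic}
Let $\cG$ have size $N$. For each $w$, let $g_w\in\cG$ satisfy $\sup|g_w|\le H$. For $j\in\{1,2\}$, the function
\[
h_j(z)=\Ex_w\int g_w^j\,dQ_{w,z}
\]
extends analytically to a neighborhood of the complex disc $|z|\le1/3$, and $|h_j|\le(5NH)^j$ on that disc.
\end{lemma}

\begin{proof}
By scaling, assume $H=1$. Write $G_w=g_w^j$. On the cube, $\int G\,dQ_{w,z}=\sum_I\widehat G(I)w^Iz^{|I|}$, where $w^I=\prod_{i\in I}w_i$. This is a polynomial in $z$.

\textbf{Family (L).} The $G_w$ lie in one space of dimension $m\le N^j$. Expand $G_w=\sum_{i\le m}c_i(w)e_i$ in a basis that is orthonormal for the uniform measure. Then $\sum_ic_i(w)^2\le1$. For $|z|\le1$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
|h_j(z)|=\Big|\sum_i\sum_I\widehat c_i(I)\,\widehat e_i(I)\,z^{|I|}\Big|\le\sum_i\|c_i\|_2\le\sqrt m .
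\]

\textbf{Family (T).} Fix $w$. The function $G=G_w$ is a linear combination of at most $N^j$ indicators of subcubes. Let $\pi$ independently leave each coordinate free, set it to $1$, or set it to $-1$, each with probability $1/3$. Giving each free coordinate $i$ the mean $3zw_i$ produces the law $Q_{w,z}$. Thus, as polynomials in $z$,
\[
\int G\,dQ_{w,z}=\Ex_\pi\sum_I\widehat{G_\pi}(I)\,w^I(3z)^{|I|},
\]
where $G_\pi$ is the restricted function. Each of its Fourier coefficients is at most $1$ in absolute value. So for $|z|\le1/3$ it suffices to bound the expected number of nonzero coefficients.

An indicator contributes none if one of its literals is falsified. Otherwise it contributes at most $2^\ell$, where $\ell$ is the number of its free literals. The expectation of this count is a product, over the literals, of $\frac13\cdot2+\frac13\cdot1+\frac13\cdot0=1$. Hence $|h_j|\le N^j$.

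\textbf{Family (S).} By Lemma~\ref{lem:ridge}, $G_w$ is almost everywhere a sum of functions $F$, each depending on a projection onto a plane, whose supremum norms sum to at most $(2N+1)^j$. Each contributes
\[
\frac1{2\pi\sigma}\int_{\bbR^2}F(y)\,e^{-\|y\|^2/(2\sigma)}\,dy,\qquad\sigma=\sigma(z).
\]
This is analytic for $\operatorname{Re}\sigma>0$, with modulus at most $\|F\|_\infty|\sigma|/\operatorname{Re}\sigma$. On $|z|\le1/3$ we have $|\operatorname{Im}\sigma|\le2\arcsin\frac13<2\log\frac32\le\operatorname{Re}\sigma$. Hence $|h_j|\le\sqrt2\,(2N+1)^j\le(5N)^j$.
\end{proof}

The next lemma is the random sparsification used in both constructions.

\begin{lemma}\label{lem:sparse}
Let $P(t)=\sum_{i\le k}a_it^i$ with $k\ge1$, and let $A\ge\max\{1,\sum_i|a_i|3^i\}$. Each family has a class of size at most $Cp^44^kA^3$, with $C$ absolute, that contains for every $w$ a function $G_w$ with $\sup|G_w-P(T_w)|\le1/p$ and $\sup|G_w|\le A$.
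\end{lemma}

\begin{proof}
First take $w=(1,\dots,1)$. Expanding the powers of $T$ gives $P(T)=\sum_\chi c_\chi\chi$ with $A_0:=\sum_\chi|c_\chi|\le A$. On the cube, the $\chi$ are monomials of degree at most $k$. On $\bbR^p$, they are functions $\cos\langle v,x\rangle$ with $v\in\mathbb Z^p$ and $\|v\|_1\le k$. We may assume $A_0>0$.

Draw $M$ independent terms with probabilities $|c_\chi|/A_0$, and let $G$ be the average of the functions $A_0\operatorname{sign}(c_\chi)\chi$. Then $|G|\le A$. By Hoeffding's inequality, the error at a fixed point exceeds $1/(2p)$ with probability at most $2\exp(-M/(8p^2A^2))$.

On the cube, take a union bound over $2^p$ points. On $\bbR^p$, the error is $2\pi$-periodic in each coordinate and $2kA$-Lipschitz for the $\ell_\infty$ norm, so a grid of $(CkAp)^p$ points suffices. In both cases, some outcome with $M\le Cp^3A^2\log(CkAp)$ has uniform error at most $1/p$.

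Each cosine is one hidden unit. Each monomial is one feature, or a tree with at most $2^k$ leaves. For general $w$ on the cube, replace $x_i$ by $w_ix_i$. This only changes the signs of the monomials, so one linear space serves all $w$.
\end{proof}

\begin{lemma}\label{lem:laws}
Let $p\ge4$, and let $q_z$ be the density of $Q_{w,z}$.

(a) If $|z|,|z'|\le1/12$, then $\int q_z^2/q_{z'}\le\exp(4p(z-z')^2)$.

(b) We have $\sqrt{q_\zeta q_{-\zeta}}=\varrho\,q_{z_0}$ for some $z_0\in[-\zeta,\zeta]$ and $\varrho\in[1-\tau^2,1]$ that do not depend on $w$.
\end{lemma}

\begin{proof}
On the cube, the integral is $(1+(z-z')^2/(1-z'^2))^p$. Part (b) holds with $z_0=0$ and $\varrho=(1-\zeta^2)^{p/2}$.

In the Gaussian case, $|\sigma'|\le2.2$ and $\sigma\ge1.2$ on $[-1/12,1/12]$. So $y=(\sigma(z)/\sigma(z')-1)^2$ satisfies $y\le4(z-z')^2\le1/9$. The integral is $(1-y)^{-p/2}\le e^{py}$. For (b), write $\sigma_\pm=\sigma(\pm\zeta)$. The geometric mean of the densities is proportional to the Gaussian whose variance is the harmonic mean of $\sigma_+$ and $\sigma_-$. That variance equals $\sigma(z_0)$ for some $z_0\in[-\zeta,\zeta]$. Finally,
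\[
\varrho=\Big(1-\Big(\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}\Big)^2\Big)^{p/4}\ge(1-4\zeta^2)^{p/4}\ge1-\tau^2. \qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:main} Proof}

\begin{proof}
Since $L\ge\min\{p,60\log p\}$, we may assume that $L$ exceeds any given constant. Also $\sqrt L\log(ep/L)\le2\sqrt p$, so $\Psi\ge1/\sqrt p$.

For (i), suppose that for each $w$ we are given a $\delta$-admissible tariff $f_w=b_we^{dg_w}$ in $\mathsf M(w,\beta)$. It suffices to show that $\Ex_w\Gamma(f_w)\le C\Psi$ for every such choice. Define $h_1,h_2$ as in Lemma~\ref{lem:analytic}, and let $\omega_j$ be the oscillation of $h_j$ on $[-\zeta,\zeta]$.

\medskip\noindent\textbf{Step 1: reducing the gain to two moments}

In this step $\Ex$ includes the average over $w$, and we drop that subscript. With $v=\tanh g$, the pair $(a,s)$ lies on the line spanned by $(1,v)$. The squared distance from $(1,u)$ to this line is $(u-v)^2/(1+v^2)$. So the integrand in \eqref{eq:gain} is at most
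\[
J:=u^2-\frac{(u-v)^2}{1+v^2}=u\tanh2g-\frac{v^2}{1+v^2}+\frac{u^2v^2}{1+v^2}.
\]
Where $|g|\le\lambda$, concavity of $\tanh$ gives $|v|\ge\rho|g|/\lambda$, and hence $v^2/(1+v^2)\ge8\tau g^2$. We also have $|\tanh2g-2g|\le4g^2$ and $|u|\le|t|\le1$. On this set, therefore,
\[
J\le2ug+(5|t|-8\tau)g^2\le2ug+\Big(\frac{2t^2}{\tau}-4\tau\Big)g^2 .
\]
Where $\lambda<|g|\le N$, we have $J\le1$, so the last bound holds after adding $4N^2$. Since $2\Ex[ug]=\beta(h_1(\zeta)-h_1(-\zeta))$, we obtain
\begin{equation}\label{eq:step1}
\Ex_w\Gamma(f_w)\le\omega_1+\frac2\tau\,\Ex[t^2g^2]-4\tau\,\Ex g^2+4N^2\delta .
\end{equation}

The density of $X$ is $(q_\zeta+q_{-\zeta})/2$, and $t=(q_\zeta-q_{-\zeta})/(q_\zeta+q_{-\zeta})$. Thus $\Ex g^2=(h_2(\zeta)+h_2(-\zeta))/2$, and Lemma~\ref{lem:laws}(b) gives
\[
\Ex\big[\sqrt{1-t^2}\,g^2\big]=\varrho\,h_2(z_0)\ge(1-\tau^2)\,\Ex g^2-\omega_2 .
\]
As $t^2\le2(1-\sqrt{1-t^2})$, it follows that $\Ex[t^2g^2]\le2\tau^2\,\Ex g^2+2\omega_2$. The terms in $\Ex g^2$ now cancel in \eqref{eq:step1}, leaving
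\begin{equation}\label{eq:osc}
\Ex_w\Gamma(f_w)\le\omega_1+4\omega_2/\tau+4N^{-4}.
\end{equation}

\medskip\noindent\textbf{Step 2: bounding the moments on a longer interval}

Put $r=\frac1{12}\sqrt{L/p}$, so that $2\zeta\le r\le1/12$. The violation set $V_w=\{|g_w|>\lambda\}$ has $Q_{w,\zeta}(V_w)\le2\delta$. For real $|z|\le r$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:laws}(a) give
\[
Q_{w,z}(V_w)\le\sqrt{2\delta}\,e^{8pr^2}=\sqrt{2\delta}\,e^{L/18}\le2\delta^{1/3}\le2N^{-2}.
\]
Hence $|h_j|\le\lambda^j+2$ on $[-r,r]$ for $j=1,2$.

\medskip\noindent\textbf{Step 3: bounding the oscillations}

By Lemma~\ref{lem:analytic} with $H=N$, the $m$th Taylor coefficient of $h_j$ at $0$ has modulus at most $25N^43^m$. Let
\[
k=\Big\lceil\frac{\log(25N^4)}{\log(1/(3r))}\Big\rceil\le\frac{C\log N}{\log(ep/L)} .
\]
The inequality uses $\log(1/(3r))\ge\frac12\log(ep/L)$ and $N\ge ep/L$. Since $3r\le1/4$, the Taylor remainder after degree $k$ has modulus at most $25N^4(3r)^k\le1$ on the complex disc $|z|\le r$. By Cauchy's estimate, its derivative has modulus at most $2/r$ on $|z|\le r/2$.

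By Step 2, the Taylor polynomial is bounded by $\lambda^j+3$ on $[-r,r]$. By (B1), its derivative is at most $Ck/r$ in absolute value on $[-r/2,r/2]$. Therefore $\omega_j\le Ck\zeta/r\le Ck/\sqrt L$. Together with \eqref{eq:osc} and $\Gamma\le1$, this proves (i).

\medskip\noindent\textbf{Step 4: the matching tariff}

Now let $k$ be the largest odd integer not exceeding
\[
\min\Big\{\frac{\log N}{10\log(ep/L)},\ \frac{\tau\sqrt L}{20}\Big\}.
\]
This minimum is at least $1$. Put $\eta=k/\sqrt L$. Then $c\Psi\le\eta\le\tau/20$ and $\eta^2\ge1/p$.

Let $R=5\sqrt{L/p}$. Apply Lemma~\ref{lem:sparse} to $P(t)=S_k(t/R)$ with $A=(3\sqrt{p/L})^k$. The size is at most $Cp^4(ep/L)^{5k}\le Cp^4\sqrt N\le N$, and also $A\le N$. Set
\[
g=\tfrac\rho2\,G_w,\qquad f=1+d\tanh g .
\]
This tariff is solvent, and $|g|\le N$.

Write $y=T/R$. Where $|y|\le1$, we have $|g|\le\frac\rho2(1+1/p)\le\lambda$. If $L=p$, then $|y|\le1$ everywhere and $f$ is $\alpha$-fair. If $L<p$, Hoeffding's inequality conditional on $\theta$ gives
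\[
\bbP(|y|>1)\le\bbP\big(|T-\theta\zeta|>4\sqrt{L/p}\big)\le2e^{-2L}\le\delta .
\]
In both cases $f$ is $\delta$-admissible.

Let $g^\circ=g\,\mathbf 1\{|y|\le1\}$. By \eqref{eq:cheb},
\[
|g^\circ-\tfrac\rho2ky|\le\tfrac\rho2(3k^2y^2+\eta^2),\qquad|g^\circ|\le\tfrac\rho2(2k|y|+\eta^2).
\]
Both bounds also hold where $|y|>1$, because there $g^\circ=0$ and $k|y|\le k^2y^2$. By \eqref{eq:T}, $\Ex[\theta ky]=\tau\eta/5$ and $\Ex[k^2y^2]\le\eta^2/5$. Hence
\[
\Ex[\theta g^\circ]\ge\tfrac\rho2\big(\tfrac{\tau\eta}5-2\eta^2\big)\ge\tfrac{\rho\tau\eta}{20},\qquad
\Ex(g^\circ)^2\le\tfrac{\rho^2\eta^2}4 .
\]
The integrand in \eqref{eq:logit} is always at least $-3$, so replacing $g^\circ$ by $g$ lowers the gain by at most $3\delta$. Using $\beta\ge\rho$, we conclude that
\[
\Gamma(f)\ge\frac{\rho^2\tau\eta}{10}-\frac{3\rho^2\eta^2}4-3\delta\ge\frac{\rho^2\tau\eta}{16}-3N^{-6}\ge c\Psi .
\]
This proves (ii). For (iii), apply (ii) with $\delta=0$ and $N=\lceil e^{\sqrt p}\rceil$, and use the optimality of $f^*_\alpha$.
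\end{proof}

\subsection{Theorem~\ref{thm:direct} Proof}

\begin{proof}
Here $u=\rho+\kappa T\in(0,1)$. By \eqref{eq:proj},
\begin{equation}\label{eq:star}
(a^*,s^*)=(1,u)+\frac{\kappa T_+}{1+\rho^2}(\rho,-1),\qquad\rho a^*-s^*=\kappa T_- .
\end{equation}

\medskip\noindent\textbf{Step 1: the lower bound}

Let $k=\lceil2\log_2N\rceil$. By (B2) and the Hahn--Banach and Riesz theorems, there is a signed measure $\xi$ on $[-1/6,1/6]$ of total variation $1$ that annihilates the polynomials of degree at most $k$ and has $\int z_-\,d\xi\ge c_1/k$. Here $c_1>0$ is absolute. Take $\nu=|\xi|$.

Suppose that for each $w$ we are given an $\alpha$-fair direct tariff $f_w$. Put
\[
\ell_w=\rho a_w-s_w=\tfrac{1+\rho}2f_w(\cdot,-1)-\tfrac{1-\rho}2f_w(\cdot,1).
\]
The pair $(a_w,s_w)$ lies in the convex cone onto which \eqref{eq:star} is the projection. Hence, in $\mathsf A(w,\nu)$,
\begin{equation}\label{eq:pyth}
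\cR(f_w)-\cR(f^*_\alpha)\ge\Ex\big[(a_w-a^*)^2+(s_w-s^*)^2\big]\ge\tfrac12\,\Ex(\ell_w-\kappa T_-)^2 .
\end{equation}

Apply Lemma~\ref{lem:analytic} to $f_w(\cdot,1)$ and to $f_w(\cdot,-1)$. It shows that $h(z)=\Ex_w\int\ell_w\,dQ_{w,z}$ is bounded by $5NB_f$ on the disc $|z|\le1/3$. On $[-1/6,1/6]$, $h$ is therefore within $5NB_f2^{-k}\le5B_f/N$ of a polynomial of degree at most $k$. By \eqref{eq:T}, $|\int T_-\,dQ_{w,z}-z_-|\le2/\sqrt p$. Thus
\[
\Ex_w\Ex|\kappa T_--\ell_w|
\ge\int\Ex_w\Big[\int(\kappa T_--\ell_w)\,dQ_{w,z}\Big]d\xi(z)
\ge\frac{\kappa c_1}k-\frac{2\kappa}{\sqrt p}-\frac{5B_f}N .
\]
This is at least $\kappa c_1/(2k)$ when $p^{10}\le N\le e^{c\sqrt p}$ and $p\ge p_0$. By \eqref{eq:pyth} and Jensen's inequality, the excess risk averaged over $w$ is at least $c/\log^2N$. Since the $f_w$ were arbitrary, (i) follows.

\medskip\noindent\textbf{Step 2: a polynomial above the positive part}

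We smooth with a kernel of Jackson type. For odd $k$, let $U$ have density proportional to the even polynomial $(S_k(y)/y)^4$ on $[-1,1]$. By \eqref{eq:cheb}, $\int S_k^4/y^2\le8k$. Also $|S_k(y)|\ge k|y|/2$ for $|y|\le1/(6k)$, so $\int S_k^4/y^4\ge k^3/48$. Hence $\Ex U^2\le384/k^2$.

For $t\in[-3,3]$, define $P(t)=\Ex(t-3U)_+$. Its second derivative is the density of $3U$, so $P$ is a polynomial of degree $4k-2$. Jensen's inequality gives $P(t)\ge t_+$. Monotonicity gives $P(t)\le P(3)=3$ and $P(t)-t\le P(-3)+3=3$.

Write $P=(t+m)/2$, where $m(t)=\Ex|t-3U|$. Then $|t|\le m\le(t^2+9\Ex U^2)^{1/2}$. The difference $P^2-t_+^2$ equals $(m-t)(m+3t)/4$ for $t\ge0$ and $(m-|t|)^2/4$ for $t<0$. In both cases
\begin{equation}\label{eq:P}
P(t)^2-t_+^2\le m^2-t^2\le C/k^2 .
\end{equation}
The Chebyshev coefficients of $y\mapsto P(3y)$ are at most $6$ in absolute value. Lemma~\ref{lem:sparse} therefore applies to $P$ with $A=3^{4k}$.

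\medskip\noindent\textbf{Step 3: the matching tariff}

Let $k$ be the largest odd integer with $108^{4k}\le\sqrt N$, so that $k\ge c\log N$. Take $G_w$ from Lemma~\ref{lem:sparse} and put $W=G_w+1/p$. Then $P(T)\le W\le P(T)+2/p$. Define
\[
(a,s)=(1,u)+\frac{\kappa W}{1+\rho^2}(\rho,-1).
\]
Each $f(\cdot,d)=a+ds$ is a linear combination of $1$, $T$ and $G_w$. So size $Cp^4108^{4k}+2p+1\le N$ suffices, and for (L) the space does not depend on $w$.

Since $0\le W\le4$ and $\kappa\le1/12$, we have $1\le a\le7/6$. In particular, $f$ is solvent. Next, $\rho a-s=\kappa(W-T)\in[0,4\kappa]$, and so $\rho a+s\ge2\rho-4\kappa\ge0$. Thus $f$ is $\alpha$-fair and $0\le f\le2a\le B_f$. Finally, \eqref{eq:star} and \eqref{eq:P} give
\[
\cR(f)-\cR(f^*_\alpha)=\frac{\kappa^2}{1+\rho^2}\,\Ex[W^2-T_+^2]\le\frac C{k^2}+\frac Cp\le\frac C{\log^2N}.
\]
This proves (ii).
\end{proof}

\end{document}
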